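\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\title{A Short Proof of the Bernstein--von Mises Theorem in Strictly Semi-parametric Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\toP}{\overset{P}{\to}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asspt}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\maketitle

\begin{abstract}
A signal $K_\theta f$ is observed in white noise, where $f$ is infinite dimensional and the linear operator $K_\theta$ depends on an unknown scalar $\theta$. Magra and van der Vaart obtained a Bernstein--von Mises theorem in total variation for $\theta$ by verifying the conditions of a general semi-parametric theorem. We give a short direct proof. A shift of order $n^{-1/2}$ yields a one-sided inequality for the marginal posterior density, and the theorem follows by integrating over the shift. The argument also removes the hypothesis on the posterior of $f$ given $\theta=\theta_0$, and requires stability of the prior only under shifts of order $n^{-1/2}$.
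\end{abstract}

\section{Introduction}

Let $K_\theta:H_1\to H_2$ be bounded linear operators between separable Hilbert spaces, indexed by $\theta$ in a compact set $\Theta\subset\RR$. With $\dot W$ the iso-Gaussian process on $H_2$, we observe
\begin{align}\label{eq:obs}
X^{(n)}=K_\theta f+\frac1{\sqrt n}\dot W .
\end{align}
Both $\theta$ and $f$ are unknown and receive independent priors. The question is how the marginal posterior of $\theta$ behaves as $n\to\infty$ when the data come from a fixed pair $(\theta_0,f_0)$.

The main theorem of Magra and van der Vaart \cite[Theorem 2.2]{MV} is a Bernstein--von Mises (BvM) theorem for this posterior, which they apply to semi-blind deconvolution and X-ray tomography. Related models are treated in \cite{MVZ,MMV}. Our result is a direct proof of that theorem under weaker hypotheses. Apart from elementary analysis it uses only Dudley's entropy bound.

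The proof in \cite{MV} moves each $\theta$ all the way to $\theta_0$ along an approximate least favourable direction. It expands the log-likelihood ratio into a score, an information term and a remainder in four parts, and controls these with the help of two chaining bounds. The passage from likelihood to posterior is then left to Theorem 12.9 of \cite{GV}, which builds on \cite{Castillo}. That approach bounds the integrated likelihood from both sides by comparison with the model in which $\theta_0$ is known. For the lower bound, the posterior in this second model must concentrate on a whole family of translated sets.

We move $\theta$ only by $s/\sqrt n$, with $s$ bounded, and bound from one side only. Let $p_n$ be the centred and rescaled posterior density of $\theta$, let $q_n\le p_n$ be the part contributed by a set of posterior mass tending to one, and let $\varphi$ be the normal limit. An exact three-term identity for the likelihood gives
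\[
p_n(x+s)\ \ge\ e^{-o_P(1)(1+|x|)}\,\frac{\varphi(x+s)}{\varphi(x)}\,q_n(x).
\]
The integral of the left side over $s$ is at most one. This bounds $q_n$ by a function that is close to $\varphi$ and has exponential tails. Since $q_n$ has mass nearly one, the theorem follows. No second posterior, matching lower bound or separate proof of $\sqrt n$-contraction is needed.

The ingredients have precedents. The change of variables in the prior along an approximate least favourable direction is due to Castillo \cite{Castillo}. Shifts of order $n^{-1/2}$ underlie the Laplace transform method of \cite{RR,CR}, which gives weak convergence. Rosa \cite{Rosa} combines infinitesimal shifts with Stein's method to bound the bounded Lipschitz distance for smooth priors on models of finite, growing dimension. Comparing two-point ratios of the posterior and normal densities is a device from the parametric proof in \cite[Theorem 10.1]{vdV}. There, localisation at rate $n^{-1/2}$ is proved separately, and in the semi-parametric theorem of \cite{BK} it is a hypothesis. Serra \cite{Serra} dispenses with the posterior given the true parameter in a setting where the nuisance parameter need not be shifted. What we add is that the one inequality above gives localisation and convergence in total variation together.

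Section \ref{sec:main} states the result and deduces the theorem of \cite{MV}. Section \ref{sec:proofs} contains the proof.

\section{Main Results}\label{sec:main}

\subsection{Model and Information}

Norms and inner products without a subscript are those of $H_2$. The parameter $f$ ranges over a linear subspace $H\subset H_1$ with its own norm $\|\cdot\|_H$. All probability statements refer to \eqref{eq:obs} under the true pair $(\theta_0,f_0)\in\Theta\times H$. The log-likelihood ratio with respect to this pair is
\begin{align}\label{eq:lik}
\ell_n(\theta,f)=\ip{\dot W}{u}-\tfrac12\|u\|^2,\qquad u=\sqrt n\,(K_\theta f-K_{\theta_0}f_0).
\end{align}
Write $\dot K_\theta f$ for the derivative of $\theta\mapsto K_\theta f$ in $H_2$. A \emph{least favourable direction} is an element $\gamma_{\theta,f}\in H$ with
\begin{align}\label{eq:lfd}
\ip{\dot K_\theta f-K_\theta\gamma_{\theta,f}}{K_\theta g}=0\qquad\text{for all }g\in H .
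\end{align}
As in \cite{MV}, such a direction is assumed to exist whenever it appears in a statement. The efficient information $I$ and the centring variable $\Delta$ are defined by
\[
v_0=\dot K_{\theta_0}f_0-K_{\theta_0}\gamma_{\theta_0,f_0},\qquad
I=\|v_0\|^2=\ip{\dot K_{\theta_0}f_0}{v_0},\qquad
\Delta=\frac{\ip{\dot W}{v_0}}{I}.
\]
The two expressions for $I$ agree by \eqref{eq:lfd}. We assume throughout that $I>0$, so that $\Delta\sim N(0,1/I)$.

\subsection{A BvM under Local Shifts}

The prior is $\Pi=\pi_\theta\times\pi_f$. Here $\pi_\theta$ has a positive Lebesgue density $\lambda$ that is continuous at $\theta_0$ (see Remark \ref{rem:cont}), and $\pi_f$ is a probability measure on $H$ that may depend on $n$. We write $\pi_{f+g}$ for the law of $f+g$ when $f\sim\pi_f$. The \emph{BvM holds at $(\theta_0,f_0)$} if
\[
\Bigl\|\Pi(\theta\in\cdot\mid X^{(n)})-N\Bigl(\theta_0+\frac{\Delta}{\sqrt n},\frac1{nI}\Bigr)\Bigr\|_{\mathrm{TV}}\toP0 .
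\]

Let $N(\eps,V)$ denote the $\eps$-covering number of $V\subset H_2$ in the $H_2$-norm.

\begin{asspt}\label{asspt}
There is a normed space $S$, continuously embedded in $H_2$, whose unit ball $S_1$ satisfies
\begin{align}\label{eq:entropy}
\int_0^1\sqrt{\log N(\eps,S_1)}\,d\eps<\infty,
\end{align}
and there is a constant $D$ such that for all $\theta,\theta'\in\Theta$ and $f\in H$,
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0.5ex]
\item $\|K_\theta f\|\le D\|f\|_{H_1}$ and $\|\dot K_\theta f\|\le D\|f\|_{H_1}$,
\item $\|(K_{\theta'}-K_\theta)f\|_S\le D|\theta'-\theta|\,\|f\|_H$,
\item $\|(K_{\theta'}-K_\theta-(\theta'-\theta)\dot K_\theta)f\|\le D|\theta'-\theta|^2\|f\|_H$.
\end{enumerate}
\end{asspt}

This follows from the entropy condition and Assumption 2.1 of \cite{MV}, which is likewise imposed for all pairs of points in $\Theta$ (see also the start of their Section 3.1). They require (iii) in the stronger norm of $S$, and have a fourth item that we do not use.

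\begin{thm}\label{thm:main}
Let Assumption \ref{asspt} hold, let $\theta_0$ be interior to $\Theta$, and let $\gamma_n\in H$ converge to $\gamma_{\theta_0,f_0}$ in $H_1$. Suppose that there are $M<\infty$, $\eps_n\downarrow0$, measurable sets
\begin{align}\label{eq:Hn}
H_n\subset\bigl\{f\in H:\ \|f\|_H\le M,\ \|K_{\theta_0}(f-f_0)\|\le\eps_n,\ \|\dot K_{\theta_0}(f-f_0)\|\le\eps_n\bigr\},
\end{align}
and bounded measurable sets $B_k\uparrow\RR$, for instance $B_k=[-k,k]$, such that
\begin{align}
\Pi\bigl(|\theta-\theta_0|\le\eps_n,\ f\in H_n\mid X^{(n)}\bigr)&\toP1,\label{eq:mass}\\
\sqrt n\sup_{f\in H_n}\bigl|\ip{K_{\theta_0}(f-f_0)}{\dot K_{\theta_0}f-K_{\theta_0}\gamma_n}\bigr|&\to0,\label{eq:bias}\\
\sup_{s\in B_k,\,f\in H_n}\Bigl|\log\frac{d\pi_{f+s\gamma_n/\sqrt n}}{d\pi_f}(f)\Bigr|&\to0\quad\text{for each }k.\label{eq:shift}
\end{align}
Then the BvM holds at $(\theta_0,f_0)$.
\end{thm}

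The proof is in Section \ref{sec:proofs}. We first check that the theorem of \cite{MV} is a special case. The posterior is called \emph{consistent} for a semi-metric if it gives mass tending to one in probability to balls around $(\theta_0,f_0)$ whose radii decrease to zero.

\begin{cor}[{\cite[Theorem 2.2]{MV}}]\label{cor:MV}
Let Assumption \ref{asspt} hold and let $\gamma_n\to\gamma_{\theta_0,f_0}$ in $H_1$. Suppose that $\Pi(\|f\|_H<M\mid X^{(n)})\toP1$ for some $M$, and that the posterior is consistent for $|\theta-\theta_0|+\|K_{\theta_0}(f-f_0)\|$ and for $\|\dot K_{\theta_0}(f-f_0)\|$. If measurable sets $\Theta_n\subset\Theta$ and $H_n\subset H$ satisfy $\sqrt n(\Theta_n-\theta_0)\uparrow\RR$ and
\begin{align}
\Pi(\Theta_n\times H_n\mid X^{(n)})&\toP1,\label{eq:MV1}\\
\sqrt n\sup_{f\in H_n}\bigl|\ip{K_{\theta_0}(f-f_0)}{K_{\theta_0}(\gamma_{\theta_0,f}-\gamma_n)}\bigr|&\to0,\label{eq:MV2}\\
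\sup_{\theta\in\Theta_n,\,f\in H_n}\frac{|\log(d\pi_{f+(\theta-\theta_0)\gamma_n}/d\pi_f)(f)|}{1+n(\theta-\theta_0)^2}&\to0,\label{eq:MV3}
\end{align}
then the BvM holds at $(\theta_0,f_0)$.
\end{cor}

\begin{proof}
Let $\eps_n$ be the larger of the two consistency rates, and intersect $H_n$ with the set on the right of \eqref{eq:Hn}. Then \eqref{eq:mass} holds. By \eqref{eq:lfd} with $g=f-f_0$, condition \eqref{eq:MV2} gives \eqref{eq:bias}. Condition \eqref{eq:MV3} gives \eqref{eq:shift} with $B_k=[-k,k]\cap\bigcap_{n\ge k}\sqrt n(\Theta_n-\theta_0)$.

The two side conditions are automatic. For large $n$, \eqref{eq:mass} and \eqref{eq:shift} show that $\pi_{f+t\gamma_n}$ charges $H$ for some $t\ne0$, so $\gamma_n\in H$. That $\theta_0$ is interior is clear when the $\Theta_n$ are intervals. In general, Baire's theorem gives an interval $[a,b]$ with $0<a<b$ in the closure of some $B_k$. The closed set $\Theta-\theta_0$ then contains $[a,b]/\sqrt n$ for all $n\ge k$. Consecutive intervals eventually overlap, so they cover some interval $(0,\eta)$. The same argument applies to the left of zero.
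\end{proof}

\begin{rem}
The statement in \cite{MV} has the additional hypothesis
\[
\inf_{\theta\in\Theta_n}\Pi^{\theta=\theta_0}\bigl(H_n+(\theta-\theta_0)\gamma_n\mid X^{(n)}\bigr)\toP1
\]
on the posterior with $\theta_0$ known. Corollary \ref{cor:MV} shows that it can be deleted. In particular, it need not be rechecked when $H_n$ is reduced to a neighbourhood of $f_0$.
\end{rem}

\begin{rem}\label{rem:cont}
Continuity of $\lambda$ is explicit in the companion paper \cite{MVZ} and tacit in \cite{MV}, which mentions only positivity. Positivity alone does not suffice. Take $H_1=H_2=\ell^2$, $H=\RR e_1$, $S=\operatorname{span}(e_1,e_2)$, $\Theta=[-1,1]$, $K_\theta f=\ip{f}{e_1}(e_1+\theta e_2)$, $(\theta_0,f_0)=(0,e_1)$ and $\pi_f=\delta_{e_1}$. Let $\lambda(\theta)=(1+1_{\{\theta>0\}})/3$. All other hypotheses of \cite{MV} hold with $\gamma_n=0$, $\Theta_n=\Theta$ and $H_n=\{e_1\}$. Yet the limiting posterior density of $h=\sqrt n\theta$ is proportional to $(1+1_{\{h>0\}})e^{-(h-\Delta)^2/2}$, which is not normal.
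\end{rem}

\section{Proofs}\label{sec:proofs}

We use Dudley's bound in the following form \cite[Theorem 2.3.7]{GN}. If $V\subset H_2$ lies in the ball of radius $\sigma$ around zero, then for a separable version of $\dot W$ on $V$ and a universal constant $C$,
\begin{align}\label{eq:dudley}
\mathbb E\sup_{w\in V}|\ip{\dot W}{w}|\le C\int_0^\sigma\sqrt{\log 2N(\eps,V)}\,d\eps .
\end{align}
Posterior integrals are formed, as usual, with a jointly measurable version of $\dot W$. By Fubini's theorem, a relation that holds almost surely for each parameter value holds almost surely for almost all parameter values. This suffices below, since all parameters are eventually integrated out.

\subsection*{Proof of Theorem \ref{thm:main}}

Write $K=K_{\theta_0}$ and $\dot K=\dot K_{\theta_0}$, and let $\varphi$ be the $N(0,1/I)$ density. Fix $k$ so large that $B_k$ meets both $(-\infty,-1]$ and $[1,\infty)$ in sets of positive measure. Put
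\[
\theta=\theta_0+\frac h{\sqrt n},\qquad \theta'=\theta+\frac s{\sqrt n},\qquad f'=f-\frac{s\gamma_n}{\sqrt n},\qquad x=h-\Delta .
\]
All estimates are uniform over $|\theta-\theta_0|\le\eps_n$, $s\in B_k\setminus\{0\}$ and $f\in H_n$, with constants that may depend on $k$. For large $n$, both $\theta$ and $\theta'$ lie in a fixed interval $J\subset\Theta$ around $\theta_0$.

\paragraph{Step 1: shift the likelihood.}
Replacing $(\theta,f)$ by $(\theta',f')$ changes the vector $u$ in \eqref{eq:lik} to $u+sv$, where
\[
v=\frac{K_{\theta'}f-K_\theta f}{\theta'-\theta}-K_{\theta'}\gamma_n .
\]
Hence
\begin{align}\label{eq:identity}
\ell_n(\theta',f')-\ell_n(\theta,f)=s\ip{\dot W}{v}-s\ip uv-\tfrac12s^2\|v\|^2 .
\end{align}
We treat the three terms from right to left.

Adding item (iii) of Assumption \ref{asspt} to its version with the two points exchanged shows that $t\mapsto\dot K_tf$ is $2DM$-Lipschitz. By (i) and the mean value inequality, $t\mapsto K_t\gamma_n$ is Lipschitz on $J$, uniformly in $n$. With (iii), these facts give
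\begin{align}\label{eq:v}
\|v-(\dot Kf-K\gamma_n)\|\lesssim|\theta'-\theta|+|\theta-\theta_0|\lesssim\frac{1+|h|}{\sqrt n}=o(1).
\end{align}
Since $\|\dot K(f-f_0)\|\le\eps_n$ and $K\gamma_n\to K\gamma_{\theta_0,f_0}$, it follows that $\|v-v_0\|=o(1)$. Thus $\|v\|^2=I+o(1)$.

Next, split $u=\sqrt nK(f-f_0)+\sqrt n(K_\theta-K)f$. By \eqref{eq:bias}, \eqref{eq:v} and the Cauchy--Schwarz inequality, the inner product of the first part with $v$ is $o(1)+O(\eps_n(1+|h|))$. By (iii) and \eqref{eq:Hn}, the second part is $h(\dot Kf_0+o(1))$ in $H_2$. As $\ip{\dot Kf_0}{v_0}=I$, we obtain $\ip uv=Ih+o(1)(1+|h|)$.

Finally, by (ii), each $v$ is the sum of an element of $DMS_1$ and a point on the curve $\{-K_t\gamma_n:t\in J\}$, whose length is bounded in $n$. The set $V_n$ of all differences $v-v_0$ therefore satisfies $N(\eps,V_n)\le(c/\eps)N(\eps/c,S_1)$ for $\eps\le1$, with $c$ independent of $n$. It lies in a ball around zero of radius $o(1)$. So \eqref{eq:dudley} and \eqref{eq:entropy} give $\ip{\dot W}{v}=I\Delta+o_P(1)$, uniformly.

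Substitute these three estimates in \eqref{eq:identity}. The main terms add up to $-Isx-Is^2/2$, and $\Delta=O_P(1)$, so
\begin{align}\label{eq:ratio}
\ell_n(\theta',f')-\ell_n(\theta,f)=\log\frac{\varphi(x+s)}{\varphi(x)}+o_P(1)(1+|x|).
\end{align}

\paragraph{Step 2: shift the prior.}
With $c_n$ a normalising constant and $\lambda=0$ outside $\Theta$, the posterior density of $x=\sqrt n(\theta-\theta_0)-\Delta$ is
\[
p_n(x)=c_n\lambda(\theta)\int e^{\ell_n(\theta,f)}\,d\pi_f(f).
\]
We must show that $\int|p_n-\varphi|\toP0$. Define $q_n(x)$ by restricting this integral over $f$ to $H_n$ when $|\theta-\theta_0|\le\eps_n$, and set $q_n(x)=0$ otherwise. Then $q_n\le p_n$, and $\int(p_n-q_n)\toP0$ by \eqref{eq:mass}.

If $f$ has law $\pi_{f+s\gamma_n/\sqrt n}$, then $f'$ has law $\pi_f$. Therefore
\[
p_n(x+s)=c_n\lambda(\theta')\int e^{\ell_n(\theta',f')}\,d\pi_{f+s\gamma_n/\sqrt n}(f).
\]
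Discard the part of the integral outside $H_n$, and apply \eqref{eq:shift}, \eqref{eq:ratio} and $\lambda(\theta')/\lambda(\theta)=1+o(1)$. This yields random variables $0\le\delta_n\toP0$, not depending on $x$ or $s$, such that
\begin{align}\label{eq:key}
p_n(x+s)\ge e^{-\delta_n(1+|x|)}\,\frac{\varphi(x+s)}{\varphi(x)}\,q_n(x)
\end{align}
for almost all $(x,s)\in\RR\times B_k$. For $|\theta-\theta_0|>\eps_n$ the inequality is trivial.

\paragraph{Step 3: integrate over the shift.}
Since $p_n$ is a probability density, integrating \eqref{eq:key} over $s\in B_k$ gives
\[
q_n(x)\le e^{\delta_n(1+|x|)}\psi_k(x),\qquad
\psi_k(x):=\frac{\varphi(x)}{\int_{B_k}\varphi(x+s)\,ds}=\frac1{\int_{B_k}e^{-Isx-Is^2/2}\,ds}.
\]
The first expression shows that $\psi_k\downarrow\varphi$ as $k\to\infty$. In the second, keep only those $s$ with $|s|\ge1$ and $sx\le0$ to see that $\psi_k(x)\le C_ke^{-I|x|}$. Hence, by dominated convergence,
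\begin{align*}
\frac12\int|p_n-\varphi|=\int(p_n-\varphi)_+
&\le\int(p_n-q_n)+\int\bigl(e^{\delta_n(1+|x|)}\psi_k(x)-\varphi(x)\bigr)\,dx\\
&\toP\int(\psi_k-\varphi)\qquad\text{as }n\to\infty .
\end{align*}
The left side does not depend on $k$. The limit tends to zero as $k\to\infty$, again by dominated convergence. This proves the theorem. \qed

\end{document}
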